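# Efficient Reinforcement Learning with Unknown Density Features and Weak Discriminators

Claude

*Autonomous unpublished manuscript*

## Abstract

Density features describe the next-state distributions of an MDP and leave their dependence on the current state and action arbitrary. Huang, Chen and Jiang (2023) showed that a class of candidate density features suffices statistically to compete with any policy class in a low-rank MDP. Their algorithms enumerate the policies, and they left computational efficiency open. We give a polynomial-time reduction from this problem to two one-step supervised problems: regression on the next state, and weak agnostic learning of a policy paired with a state discriminator. The discriminators need only an inverse-polynomial advantage. Given a decoder that is slightly better than chance, or given resets, a density estimator and an ordinary classifier are enough. No value class, model class, policy completeness or reachability is assumed. Low rank is replaced by bounded χ²-capacity, which is also weaker than pushforward coverability. Two hardness results show that the regression cannot be dropped and that, without resets, neither can the discriminators.

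## 1 Introduction

Oracle-efficient algorithms for reinforcement learning (RL) usually rely on a class that captures how the future depends on the current state and action. It may be a class of value functions, of left features or of transition models. Huang, Chen and Jiang (2023), henceforth HCJ, work on the other side of the transition matrix. They assume only a class containing the right factor of a low-rank MDP, the *density features*. This is the part of the dynamics that a generative model of states can learn. They prove that polynomially many episodes suffice to compete with any policy class. However, they solve separate regressions for every policy, and they name computational efficiency as an open problem.

The problem is hardest when the features are unknown. To learn about a region of the state space, the agent needs a policy that goes there. To search for that policy, it needs to recognize the region. At the outset it may have only a crude way of telling states apart. We therefore ask:

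<p align="center"><i>Can an agent learn density features, explore and optimize in polynomial time, starting from only a weak ability to tell states apart?</i></p>

It can, and our results are as follows.

1. **Offline** (Section 3). From logged episodes we learn features that represent the clipped occupancies of all policies at once. The model is checked only by weak discriminators, but its guarantee holds in $\ell_1$.
2. **Online** (Section 4). Our main result, Theorem 2, is a polynomial-time reduction from agnostic policy optimization to one-step supervised learning. It holds in MDPs of bounded χ²-capacity, whose rank may be infinite.
3. **Representation learning** (Section 5). The reduction makes HCJ's unknown-feature setting oracle-efficient. With a weak decoder or with resets, it needs only a density estimator and a classifier.
4. **Hardness** (Appendix B). Without regression, even a decoder that is right 99% of the time does not give polynomial time, under the randomized exponential time hypothesis. Without discriminators or resets, no polynomial black-box reduction exists.

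## 2 Preliminaries

**Markov decision processes.** We consider an episodic MDP with a standard Borel state space $\mathcal X$, a set $\mathcal A$ of $K$ actions, and levels $h=0,\dots,H-1$, where $H\ge2$. The transitions $P_h(\cdot\mid x,a)$ have densities with respect to a fixed measure. Rewards are observed and are scaled to lie in $[0,1/H]$. A policy $\pi$ has state occupancies $d_h^\pi$ and return $v^\pi\in[0,1]$. The set of *next-state mixtures* is
$$\mathcal P_h=\{\mathbb E_{(x,a)\sim\lambda}P_h(\cdot\mid x,a):\lambda\in\Delta(\mathcal X\times\mathcal A)\}.$$

The learner competes with $\Pi=\Pi_0\times\dots\times\Pi_{H-1}$, where each $\Pi_h$ is any class of maps $\mathcal X\to\Delta(\mathcal A)$. Every class of Markov policies is contained in the product of its one-step classes. We do not assume that $\Pi$ contains an optimal policy.

**Capacity.** Our structural assumption limits how much the next state reveals about the current state and action.

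**Assumption 1** (χ²-capacity). There is a known $C\ge1$ such that, for all $h$ and all $\lambda\in\Delta(\mathcal X\times\mathcal A)$,
$$\int\frac{\mathbb E_\lambda[P_h(x'\mid x,a)^2]}{\mathbb E_\lambda[P_h(x'\mid x,a)]}\,\mathrm dx'\le C .$$

**Proposition 1.** Assumption 1 holds with:

1. $C=\mathsf d$ in a low-rank MDP, where $P_h(x'\mid x,a)=\langle\phi_h^*(x,a),\mu_h^*(x')\rangle$ in $\mathbb R^{\mathsf d}$;
2. $C=\max_h\int\sup_{x,a}P_h(x'\mid x,a)\,\mathrm dx'$, the pushforward coverability coefficient;
3. $C=e^5$ if $P_h(\cdot\mid x,a)=\mathcal N(F_h(x,a),I_m)$ for any measurable $F_h$ with $\|F_h\|_2\le1$.

In the third case the rank can be infinite and the pushforward coefficient can be $e^{\Omega(\sqrt m)}$.

**Weak discriminators.** The learner has a class $\mathcal G$ of functions $\mathcal X\to[-1,1]$ that contains the constant $1$.

**Assumption 2** ($(\alpha,\gamma)$-weak discrimination). For all $h$ and all $p,q\in\mathcal P_h$ with $\|p-q\|_{L^1}\ge\alpha$, some $g\in\mathcal G$ satisfies $|\mathbb E_pg-\mathbb E_qg|\ge\gamma$. Without loss of generality, $\gamma\le\alpha\le1$.

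The class $\mathcal G$ need not approximate any density, density ratio or value function.

**Learning setups.** We use two oracles. Each receives a sampler and an accuracy $\xi$, and succeeds with any requested probability.

- **Reg** receives pairs $(Y,x')$. Here $Y\in[-1,1]$ is jointly distributed with some $(x,a)$, and $x'\sim P_h(\cdot\mid x,a)$ given $(Y,x,a)$. It returns $w:\mathcal X\to[-1,1]$ with $\mathbb E(w(x')-\mathbb E[Y\mid x'])^2\le\xi^2$.
- **Weak** has an edge $\sigma\in(0,1]$ and receives tuples $(x,a,x',y)$ with $y\in[-1,1]$. It returns $[-1,1]$-valued functions $f,g'$, not necessarily from the given classes, with
$$\mathbb E[y\,f(x,a)\,g'(x')]\ge\sigma\sup_{\pi\in\Pi_h,\,g\in\mathcal G}\big|\mathbb E[y\,\pi(a\mid x)\,g(x')]\big|-\xi .$$

Reg is the weight regression that HCJ already use. For a finite $\mathcal G$, Weak can be implemented with $2|\mathcal G|$ calls to a cost-sensitive classifier for $\Pi_h$.

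We call an algorithm *efficient* in a list of parameters if the following are polynomial in them:

- the number of oracle calls and their inverse accuracies;
- the cost of producing one oracle example;
- all episodes and computation outside the oracles.

Evaluating a returned function counts as one step. If both oracles are polynomial-time learners, an efficient algorithm runs in polynomial time.

**Notation.** We set $0/0=0$ and write $Q(x,\pi)=\sum_a\pi(a\mid x)Q(x,a)$. The norm $\|\cdot\|_{L^1}$ is for densities. For other functions, $\|\cdot\|_p$ and $\langle\cdot,\cdot\rangle$ are taken under the data distribution.

## 3 Off-policy feature learning

Fix a behavior policy $\rho$ with occupancies $\nu_h$. It may be a mixture of Markov policies. We assume that it logs the probability $b$ of each action it takes, given its own history and mixture index, and that every action has probability at least $1/A$.

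At level $h$, write $z=(x_h,a_h,b_h)$ and $x'=x_{h+1}$. Define
$$k(z,x')=\frac{P_h(x'\mid x_h,a_h)}{\nu_{h+1}(x')},\qquad (Tv)(x')=\mathbb E[v(z)\mid x']=\mathbb E_z[v(z)\,k(z,x')].$$
The operator $T$ is a contraction in $\|\cdot\|_1$, and Assumption 1 gives $\|T\|_{\mathrm{HS}}^2\le C$. It propagates density ratios: a policy $\pi_h$ sends the measure $w\nu_h$ to $T(w\pi_h/b)\,\nu_{h+1}$.

Since $\rho$ need not cover $\Pi$, the algorithm marks sets $U_h$ of poorly covered states. Its target is the *clipped occupancy* $\bar d_h^\pi$, the law of $x_h$ under $\pi$ restricted to the event that $x_j\notin U_j$ for all $j\le h$. Unlike the clipping in HCJ, these sets are the same for every policy.

### 3.1 From weak discrimination to $\ell_1$ accuracy

The kernel $k$ cannot be estimated in general, because its dependence on $(x,a)$ is arbitrary. We build a model $\hat k$, with operator $\hat T$, that is accurate only on the inputs that policies produce. Given features $\psi_h=(\psi_{h,i})_i$, define
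$$t_{i,f}(z)=\frac{\psi_{h,i}(x)f(x,a)}{Ab}\in[-1,1],\qquad \mathcal B_i(f,g)=\langle(T-\hat T)t_{i,f},\,g\rangle .$$
The form $\mathcal B_i$ compares real transitions with independent pairs weighted by $\hat k$, so Weak can search for a large value of it.

Suppose Weak finds $(f,g')$, and let $t=t_{i,f}$. Ordinary boosting would add a multiple of $t(z)g'(x')$ to the model. The final model would fool $\mathcal G$, but that says little when $\mathcal G$ is weak.

We instead discard $g'$, regress $t$ on the next state, and use the result to correct the model along $t$. The model's error on any input then stays close to a difference of *true* next-state mixtures. Assumption 2 applies to such differences, so an error that $\mathcal G$ cannot detect is small in $\ell_1$.

### 3.2 Controlling growth across levels

Two quantities could grow exponentially with the horizon. The first is the number of features, since more features demand more accuracy, which produces still more features. We reset this number at each level by keeping a fixed number of random rows of $\hat k$.

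The second is the size of the weights, which can grow by a factor $A$ per level. We mark the states at which the sampled rows have mean square above $\Lambda$. A weight of mass at most 2 and size at most $R$ then yields a weight of size at most $\sqrt{2RA\Lambda}$ on unmarked states. This recursion has the fixed point $R=2A\Lambda$.

### 3.3 Algorithm and analyses

For $\Lambda\ge1$ and $0<\eta\le1/H$, set
$$R=2A\Lambda,\quad B=\frac{12CRA}{\eta},\quad \zeta=\frac{\eta}{3R},\quad \alpha=\frac{\eta}{6ABR},\quad \beta=\frac{\sigma\gamma}{16},\quad \xi=\frac{\gamma\beta^2}{8C}. \tag{1}$$
Let $n$ be a sufficiently large constant times $B^4\zeta^{-4}\log(H/\delta)$. Note that $\alpha$ does not depend on $\gamma$ or $\sigma$.

> **Algorithm 1** (Feature learning). Set $U_0=\emptyset$ and let $\psi_0$ be the single feature $1$. For $h=0,\dots,H-2$:
>
> 1. Set $\hat k=0$.
> 2. *Test.* For each $i$, call Weak on $\mathcal B_i$ with additive error $\beta$ to obtain $(f_i,g_i)$. Estimate $\mathcal B_i(f_i,g_i)$ to within $\beta$. If all estimates are below $2\beta$, go to step 4.
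> 3. *Repair.* Choose an $i$ whose estimate is at least $2\beta$, and let $t=t_{i,f_i}$. Estimate $Tt$ by Reg and $\hat Tt$ by Monte Carlo, each with accuracy $\xi/2$. Let $\omega$ be the first estimate minus the second. Add $t(z)\omega(x')$ to $\hat k$ and return to step 2.
> 4. *Compress.* Draw fresh $z^1,\dots,z^n$. Let $u_i$ be $\hat k(z^i,\cdot)$ truncated to $[-B,B]$.
> 5. *Clip.* Set $U_{h+1}=\{x:\frac1n\sum_iu_i(x)^2>\Lambda\}$ and $\psi_{h+1,i}=u_i\mathbf 1[x\notin U_{h+1}]/B$.

The following statements assume Assumptions 1 and 2, with $\alpha$ as in (1). The lemmas hold with high probability. Proofs are in Appendix C.

**Lemma 1.** There are at most $M=2C/\beta^2$ repairs per level. Afterwards $\|\hat T\|_{\mathrm{HS}}^2\le4C$, and $\|(T-\hat T)t_{i,\pi}\|_1\le2\alpha$ for all $i$ and all $\pi\in\Pi_h$.

Call $w=\sum_i\theta_i\psi_{h,i}$ *admissible* if $\sum_i|\theta_i|\le BR$, $\|w\|_\infty\le R$ and $\|w\|_1\le2$.

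**Lemma 2.** We have $\frac1n\sum_i\|u_i\|_2^2\le5C$. For every admissible $w$ and every $\pi\in\Pi_h$, some $c\in\mathbb R^n$ satisfies
$$\frac1n\sum_ic_i^2\le2RA,\qquad\Big\|T(w\pi/b)-\frac1n\sum_ic_iu_i\Big\|_1\le\eta .$$

**Theorem 1** (Offline feature learning). Algorithm 1 is efficient in $C,H,A,\Lambda,1/\eta,1/\gamma,1/\sigma$ and $\log(1/\delta)$. With probability at least $1-\delta$, for every $h$:

1. $\nu_h(U_h)\le5C/\Lambda$;
2. every $\pi\in\Pi$ has an admissible $w_h^\pi$ with $\|\bar d_h^\pi-w_h^\pi\nu_h\|_{L^1}\le h\eta$.

## 4 Online policy optimization

Given the sets $U_h$, define an *optimistic MDP*. On entering $U_h$ at level $h$, the agent receives $1/H$ at that level and at every later one. The optimistic return $\tilde v^\pi$ satisfies
$$v^\pi\le\tilde v^\pi\le v^\pi+\mathrm{esc}(\pi),\qquad \mathrm{esc}(\pi)=\Pr\nolimits_\pi[x_h\in U_h\text{ for some }h]. \tag{2}$$

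### 4.1 Planning without completeness

Dynamic programming within $\Pi$ can fail, because different state distributions can favor different members of $\Pi_h$. We use a greedy policy for a function $\hat Q$ that has the correct averages against the learned features. The function $\hat Q$ need not be close to any value function.

**Lemma 3.** Suppose the conclusions of Theorem 1 hold. An efficient procedure that uses only Weak and fresh episodes finds, with high probability, a deterministic Markov policy $\hat\pi$ with
$$\tilde v^{\hat\pi}\ge\sup_{\pi\in\Pi}\tilde v^\pi-3H^2\eta .$$

The policy $\hat\pi$ may lie outside $\Pi$. This is unavoidable, since optimizing within $\Pi$ is NP-hard even in a known tabular MDP (Appendix B).

### 4.2 Algorithm and analyses

Set
$$A=HK,\quad\eta=\frac{\varepsilon}{6H^2},\quad \tau=\frac{\varepsilon}{12H},\quad N=\Big\lfloor\frac{4CH}{\tau^2}\Big\rfloor+1,\quad\Lambda=\frac{10CN^2}{\tau}. \tag{3}$$

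> **Algorithm 2** (Online learning). Let $\pi^0$ be the uniform policy. For $j=1,\dots,N$:
>
> 1. Let $\rho$ choose uniformly among $\pi^0,\dots,\pi^{j-1}$ and follow that policy. At each step it takes a uniform action instead with probability $1/H$.
> 2. Run Algorithm 1 with $\rho$, and obtain $\pi^j$ from Lemma 3.
> 3. Estimate $\mathrm{esc}(\pi^j)$ to within $\varepsilon/8$. If the estimate is at most $3\varepsilon/8$, return $\pi^j$.

**Theorem 2** (Online policy optimization). Fix $\varepsilon,\delta\in(0,1)$. Let $\alpha=1/\mathrm{poly}(C,H,K,1/\varepsilon)$ be given by (1) and (3). Under Assumptions 1 and 2, with probability at least $1-\delta$, Algorithm 2 returns a Markov policy with
$$v^{\hat\pi}\ge\sup_{\pi\in\Pi}v^\pi-\varepsilon .$$
It is efficient in $C,H,K,1/\varepsilon,1/\gamma,1/\sigma$ and $\log(1/\delta)$.

Without rewards, the same algorithm produces a policy cover together with features for the true occupancies.

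**Corollary 1** (Reward-free exploration). Run Algorithm 2 with all rewards set to zero. With probability at least $1-\delta$, its last round satisfies
$$\|d_h^\pi-w_h^\pi\nu_h\|_{L^1}\le(H+1)\varepsilon\qquad\text{for all }h\text{ and all }\pi\in\Pi,$$
where each $w_h^\pi$ is admissible.

Proofs are in Appendix D.

## 5 Representation learning

In HCJ's unknown-feature setting, the MDP has rank $\mathsf d$ and every $\mu_h^*$ belongs to a finite class $\Upsilon$. Let $\mathcal W$ consist of the constants $\pm1$ and all ratios $\langle\mu,\theta\rangle/\langle\mu,\theta'\rangle$, with $\mu\in\Upsilon$, that take values in $[-1,1]$.

**Corollary 2** (Unknown density features). In this setting, with $\Pi$ finite, the guarantee of Theorem 2 is achieved with
$$\mathrm{poly}\big(\mathsf d,H,K,1/\varepsilon,\log(|\Pi||\Upsilon|/\delta)\big)$$
episodes, computation steps and oracle calls. The oracles are least squares over $\mathcal W$ and maximization of $\sum_iy_i\pi(a_i\mid x_i)g(x_i')$ over $\Pi_h\times\mathcal W$.

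A generative model can take the place of regression.

**Proposition 2.** Suppose an algorithm learns every member of $\mathcal P_h$ in $L^1$ and returns an evaluable density. Then it implements Reg with polynomial overhead.

A weak decoder removes the joint maximization. Suppose each transition is a mixture of $\mathsf d$ unknown emission distributions at its level. Let $\hat s:\mathcal X\to\{1,\dots,\mathsf d\}$ be a known map, and let column $s$ of $\Gamma_h$ be the law of $\hat s$ under emission $s$. Call $\hat s$ a *$\kappa$-weak decoder* if $\|\Gamma_h\lambda\|_1\ge\kappa\|\lambda\|_1$ for all $h$ and all vectors $\lambda$ with zero sum. Two examples are:

- a decoder that is right with probability $(1+\kappa)/2$ under each emission and otherwise errs arbitrarily;
- a decoder that is right with probability $\kappa$ and otherwise guesses uniformly.

**Corollary 3** (Weak decoders). Given a $\kappa$-weak decoder, agnostic policy optimization reduces to density estimation and cost-sensitive classification. The reduction is efficient in $\mathsf d,H,K,1/\varepsilon,1/\kappa$ and $\log(1/\delta)$.

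Finally, resets make discriminators unnecessary.

**Theorem 3** (Resets). Suppose the learner can reset to states it has visited. Then Theorem 2 and Corollary 1 hold under Assumption 1 alone, with $\mathcal G=\{1\}$ and no dependence on $\gamma$.

Proofs are in Appendix E.

## 6 Conclusion

Unknown density features support computationally efficient RL, and the initial ability to tell states apart can be very weak. Our result is a reduction, so it does not make the oracles tractable for every class. The degree of the polynomial is large, and we have not tried to optimize it. Replacing bounded capacity by ordinary coverability remains open.

## Appendix A: Related works

The closest work is HCJ, from which we take the setting, the backward regression, and the separation of clipped mass from estimation error. Huang and Jiang (2024) develop occupancy-based policy gradients, whose global guarantees need coverage and further conditions on the policy class. Amortila et al. (2024a) explore under coverability with density ratios, but they also use a value class and their online algorithm is computationally inefficient. Amortila et al. (2024b) use pushforward coverability with a class that realizes the kernel $k$ itself, together with a policy optimization subroutine. Van der Laan and Kallus (2026) obtain offline evaluation of a fixed policy from ratio realizability.

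A second line of work gives oracle-efficient algorithms for low-rank MDPs (Agarwal et al., 2020; Mhammedi et al., 2023; R. Huang and Cheng, 2026). These algorithms compete with the optimal policy and have much smaller polynomial bounds. They require a class containing $\phi^*$, which we do not model. In Block MDPs, Misra et al. (2020) learn representations by contrasting real and imposter transitions. Golowich et al. (2024) and Rohatgi and Foster (2025) show that regression on a single state is not enough for exploration. The latter also give evidence that forward regression with resets is not enough in low-rank MDPs. Theorem 3 shows that backward regression, resets and an agnostic classifier are enough.

Sekhari et al. (2021) and Krishnamurthy et al. (2025) study the sample complexity of agnostic policy learning without features. Our hardness proofs use their device of hiding latent states behind random names. The reduction in Theorem 4 adapts the lower bound of Golowich et al. (2023) for observable POMDPs, and weak decoders satisfy the same observability condition.

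Several tools are borrowed:

- The weak learner follows Kalai and Kanade (2009).
- The test-and-repair loop is a weak regularity argument (Frieze and Kannan, 1999) with a Kaczmarz-type update.
- Row sampling and the sets $U_h$ are forms of Nyström approximation and leverage-score thresholding.
- Lemma 3 combines policy search by dynamic programming (Bagnell et al., 2003) with multiaccuracy boosting (Hébert-Johnson et al., 2018). Testing a predictor against its own greedy decisions comes from Gopalan et al. (2023) and Kim and Perdomo (2023).
- The optimistic MDP is that of R-max (Brafman and Tennenholtz, 2002).

## Appendix B: Hardness results

### B.1 Hardness without regression

A Block MDP has $\mathsf d$ emission distributions with disjoint supports. Below, the transition out of a state may depend on the whole observation, and the rank is at most $\mathsf d$.

**Theorem 4.** Consider such MDPs with open-loop policy classes. Suppose each observation displays its latent state with probability $\kappa$, and displays a blank otherwise. Assumption 2 then holds with $|\mathcal G|=\mathsf d+1$ and $\gamma=\kappa\alpha/\mathsf d$.

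Suppose an algorithm achieves the guarantee of Theorem 2 without Reg, possibly using resets. Suppose its running time is polynomial in $\mathsf d,H,K,1/\varepsilon,1/\kappa$ and the bit length of a state. Then $\mathrm{NP}\subseteq\mathrm{BPP}$. If it works only for $\kappa=0.99$, then 3-SAT on $\ell$ variables has a randomized algorithm with running time $2^{O(\sqrt\ell)}$.

*Proof.* The indicators of the displayed value give the claim about $\mathcal G$. Weak can be implemented by enumeration.

Take a formula with $m$ distinct clauses and split its variables into $L$ blocks. Let $K=2^{\lceil\ell/L\rceil}$ and $H=L+2$. A latent state is either an absorbing dead state or a pair $(j,c)$, where $c$ records whether clause $j$ is already satisfied.

Level 0 leads to $(j,0)$ with $j$ uniform. At levels $1,\dots,L$, the action assigns one block of variables and updates $c$. If the observation displayed its latent state, the next state is dead instead. The only reward is $1/H$, paid at the last level if $c=1$.

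Each observation also contains a name $\Theta(s,\omega)$, where $s$ is the latent state, $\omega$ is a fresh $\ell$-bit string and $\Theta$ is a random bijection. The name determines $s$, so the process is an MDP of rank at most $2m+1$. We can simulate it exactly by sampling $\Theta$ lazily. Over $J$ steps, the simulation is within total variation $O(J^2 2^{-\ell})$ of an ideal process with independent uniform names.

Let $q=(1-\kappa)^L$ and $\varepsilon=q/(4mH)$.

- If the formula is satisfiable, an open-loop policy earns $q/H$.
- If it is not, consider a fresh episode of the ideal process. Given no display at levels $1,\dots,L$, the assignment played is independent of $j$. So any policy earns at most $q(1-1/m)/H=q/H-4\varepsilon$ in expectation.

Run the algorithm, and then run its output for $O(\varepsilon^{-2})$ episodes. By Azuma's inequality, comparing the mean return with $q/H-2\varepsilon$ decides satisfiability with bounded error. For the first claim take $L=\ell$ and $\kappa=1/\ell$. For the second take $L=\lceil\sqrt\ell\rceil$. In both cases $J^22^{-\ell}\to0$. ∎

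If latent states are visible and the dead state is removed, the best open-loop policy solves MAX-SAT. This proves the remark after Lemma 3.

### B.2 Hardness without discriminators

Consider a learner without resets that can call Reg, and that reaches $\Pi$ only through Weak with $\mathcal G=\{1\}$. Say it has *budget* $J$ if:

- it runs at most $J$ episodes itself;
- it makes at most $J$ oracle calls, each with accuracy at least $1/J$;
- each oracle example is built from at most $J$ fresh episodes.

In a call to Reg, $Y$ is fixed before $x'$ is drawn.

**Theorem 5.** For every $J$ there is a distribution over instances with rank 2, $H=K=2$ and $O(J^5)$ states, together with valid oracles, with the following property. Every learner of budget $J$ is at least $1/5$-suboptimal with probability at least $0.9$.

*Proof.* Draw independent uniform secrets $f_0,f_1,g:\{1,\dots,S\}\to\{\pm1\}$. Actions are signs. The initial state $y_0$ is uniform. Put $s=a_0f_0(y_0)$. The next state is $(y_1,c)$, where $y_1$ is uniform and $c=s\,g(y_1)$. The final reward is $(1+r)/4$, where $r=s\,a_1f_1(y_1)$.

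This MDP has rank 2. The class $\Pi$ consists of the policy $(f_0,f_1)$, which earns $1/2$. Define a *null environment* in which $c$ and $r$ are fair coins. There every policy earns $1/4$.

Let the oracles give the exact Bayes-optimal answers for the null environment. These answers reveal nothing about the secrets. We show that they are valid with high probability. When one is not, the oracle substitutes any valid answer.

Before each call, condition on the learner's transcript and on the secrets at all points it has seen. Let $F\in[-1,1]$ depend on at most $J$ fresh episodes and on at most one of the three secrets. We claim that
$$\mathbb E_{\text{secrets}}\big(\mathbb E_{\text{real}}F-\mathbb E_{\text{null}}F\big)^2=O(J^2/S). \tag{4}$$
Expand the square using two independent runs. Except with probability $O(J^2/S)$, all their points are new and distinct. In that case the other two secrets make the bits $(c,r)$ independent fair coins, which proves (4).

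For Weak, apply (4) to the correlation of the returned function and to that of the secret policy. The returned function is optimal in the null environment, so it is nearly as good as the secret policy in the real one.

For Reg, the null answer is the constant $\mathbb E_{\text{null}}Y$. The real regression function is $(\mathbb EY+s\,\mathbb E[Ys])/(1+s\,\mathbb Es)$. Apply (4) to $Y$, $Ys$ and $s$. The null means of the last two have the form $S^{-1}\sum_yF'(y)f_0(y)$ with fixed $|F'|\le J$, so their mean squares are also $O(J^2/S)$.

Finally, apply (4) to the return of the output policy. Chebyshev's inequality and a union bound show that, except with probability $O(J^5/S)$, all answers are valid and the output earns at most $3/10$. Take $S$ to be a large constant times $J^5$. ∎

## Appendix C: Off-policy feature learning proofs

All estimates and oracle calls use fresh episodes. Every loop is cut off at the bound proved for it. We divide the failure probability among the polynomially many calls and condition on their success.

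**Proof of Lemma 1.** Write $D=T-\hat T$ and $S_tv=v-\langle t,v\rangle t$. Since $\|t\|_2\le1$, the operator $S_t$ is a contraction in $\|\cdot\|_2$.

*Termination.* At a repair, $\mathcal B_i(f_i,g_i)\ge\beta$, and hence $\|Dt\|_2\ge\beta$. Also $\omega=Dt+e$ with $\|e\|_2\le\xi$. The new residual is therefore
$$D'v=DS_tv-\langle t,v\rangle e. \tag{5}$$
We have
$$\|DS_t\|_{\mathrm{HS}}^2=\|D\|_{\mathrm{HS}}^2-(2-\|t\|_2^2)\|Dt\|_2^2\le\|D\|_{\mathrm{HS}}^2-\beta^2 .$$
Inductively $\|D\|_{\mathrm{HS}}^2\le C$, so
$$\|D'\|_{\mathrm{HS}}^2\le\|D\|_{\mathrm{HS}}^2-\beta^2+2\xi\sqrt C+\xi^2\le\|D\|_{\mathrm{HS}}^2-\beta^2/2 .$$
Thus there are at most $M$ repairs, and $\|\hat T\|_{\mathrm{HS}}\le2\sqrt C$.

*Accuracy.* Iterating (5) gives $D=TJ+E$, where $J$ is a product of contractions and $\|E\|_{\mathrm{op}}\le M\xi=\gamma/4$.

At termination $\mathcal B_i(f_i,g_i)<3\beta$. The guarantee of Weak then gives $|\mathcal B_i(\pi,g)|<4\beta/\sigma=\gamma/4$ for all $\pi\in\Pi_h$ and $g\in\mathcal G$. Fix $i$ and $\pi$, and let $v=Jt_{i,\pi}$. Then $\|v\|_1\le\|v\|_2\le1$, and
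$$|\langle Tv,g\rangle|<\gamma/2\quad\text{for all }g\in\mathcal G .$$
Taking $g=1$ gives $|\mathbb Ev|<\gamma/2$.

Let $v_\pm$ be the positive and negative parts of $v$, and define
$$p_\pm=\mathbb E_z[v_\pm(z)P_h(\cdot\mid x,a)]+(1-\mathbb Ev_\pm)\,\nu_{h+1}\in\mathcal P_h .$$
Then $p_+-p_-=(Tv-\mathbb Ev)\,\nu_{h+1}$, so no $g\in\mathcal G$ separates these two mixtures by $\gamma$. Assumption 2 gives $\|p_+-p_-\|_{L^1}<\alpha$. Hence
$$\|Dt_{i,\pi}\|_1\le\alpha+\gamma/2+\gamma/4\le2\alpha .$$

*Implementation.* Store the model as $\hat k=\sum_jt_j\omega_j$. Then $\hat Tt=\sum_j\langle t_j,t\rangle\omega_j$. Estimating each inner product to within $\xi/(2\sum_j\|\omega_j\|_\infty)$ gives accuracy $\xi/2$ uniformly in $x'$.

For each $x'$, a repair replaces $\hat k(\cdot,x')$ by $S_t\hat k(\cdot,x')+ct$ with $|c|\le2$. So $\|\hat k(\cdot,x')\|_2\le2M$ throughout. It follows that $|\omega_j|\le2M+2$ and $|\hat k|\le Z:=4M^2$. All Monte Carlo estimates therefore have polynomial cost.

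To call Weak, toss a fair coin.

- On heads, output a real transition with label $\psi_{h,i}(x)/(AbZ)$.
- On tails, take $x'$ from an independent episode and use the label $-\hat k(z,x')\psi_{h,i}(x)/(AbZ)$.

The correlation of $(f,g)$ with these labels is $\mathcal B_i(f,g)/(2Z)$, so accuracy $\beta/(2Z)$ suffices. ∎

**Proof of Lemma 2.** Let $\check k$ be $\hat k$ truncated to $[-B,B]$, with operator $\check T$. On $L^2(\nu_{h+1})$, define
$$\Sigma=\mathbb E_z[\check k(z,\cdot)\otimes\check k(z,\cdot)],\qquad\hat\Sigma=\frac1n\sum_iu_i\otimes u_i .$$
The variable $\|\Sigma-\hat\Sigma\|_{\mathrm{HS}}$ has mean at most $B^2/\sqrt n$. Changing one sample changes it by at most $2B^2/n$. By McDiarmid's inequality it is at most $\zeta^2$. By Hoeffding's inequality and Lemma 1, $\frac1n\sum_i\|u_i\|_2^2\le4C+1\le5C$.

For $\|v\|_2\le1$ and any $g\in L^2(\nu_{h+1})$,
$$\langle\check Tv,g\rangle\le\langle g,\Sigma g\rangle^{1/2}\le\langle g,\hat\Sigma g\rangle^{1/2}+\zeta\|g\|_2 .$$
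The right side is the support function of the closed $\zeta$-neighborhood of $\{\frac1n\sum_ic_iu_i:\frac1n\sum_ic_i^2\le1\}$. That convex set therefore contains $\check Tv$.

Now let $v=w\pi/b$. Since $\mathbb E[\pi(a\mid x)/b\mid x]=1$, we have $\|v\|_1\le2$. Also $\|v\|_\infty\le RA$. Hence $\|v\|_2^2\le2RA\le R^2$. There are three errors:

- Since $v=A\sum_i\theta_it_{i,\pi}$, Lemma 1 gives $\|(T-\hat T)v\|_1\le2ABR\alpha=\eta/3$.
- Since $|\hat k-\check k|\le\hat k^2/B$, we have $\|(\hat T-\check T)v\|_1\le4CRA/B=\eta/3$.
- By the inclusion above, some $c$ with $\frac1n\sum_ic_i^2\le2RA$ has $\|\check Tv-\frac1n\sum_ic_iu_i\|_1\le\zeta R=\eta/3$.

Adding them proves the lemma. ∎

**Proof of Theorem 1.** The first claim follows from Lemma 2 and Markov's inequality.

For the second, write $\bar d_h^\pi=\bar w_h\nu_h$. Then $\bar w_0=1$ and
$$\bar w_{h+1}=\mathbf 1[x\notin U_{h+1}]\;T(\bar w_h\pi_h/b).$$
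Start with $w_0=1$. Given an admissible $w_h$ with $\|w_h-\bar w_h\|_1\le h\eta$, take $c$ from Lemma 2 and set
$$w_{h+1}=\mathbf 1[x\notin U_{h+1}]\;\frac1n\sum_ic_iu_i .$$
Because $T$ is a contraction,
$$\|w_{h+1}-\bar w_{h+1}\|_1\le\eta+\|w_h-\bar w_h\|_1\le(h+1)\eta .$$

It remains to check that $w_{h+1}$ is admissible. Since $H\eta\le1$ and $\|\bar w_{h+1}\|_1\le1$, we have $\|w_{h+1}\|_1\le2$. By Cauchy–Schwarz and the definition of $U_{h+1}$, we have $|w_{h+1}|\le\sqrt{2RA\Lambda}=R$. Its coefficients are $\theta_i=Bc_i/n$, so $\sum_i|\theta_i|\le B\sqrt{2RA}\le BR$.

The numbers $t_j(z^i)$ are stored. Evaluating $\psi_{h+1}$ therefore uses only this level's regression outputs, and no cost compounds across levels. ∎

## Appendix D: Online policy optimization proofs

**Proof of Lemma 3.** We construct $\hat\pi_h$ for $h=H-1,\dots,0$. Let $Q(x,a)\in[0,1]$ be the expected optimistic return from taking $a$ at $x$ and then following $\hat\pi_{>h}$, ignoring whether $x\in U_h$.

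In this proof, inner products use $x\sim\nu_h$ and a uniform action. Rolling out with $\hat\pi_{>h}$ gives a return $G\in[0,1]$ with conditional mean $Q(x,a)$.

Set $\beta'=\sigma\eta/(8KBR)$ and start from $\hat Q=0$. Throughout, $\hat\pi_h$ is greedy for $\hat Q$. Repeat the following steps.

1. For each $i$, call Weak with accuracy $\beta'$, labels $\psi_{h,i}(x)(G-\hat Q(x,a))$ and a fixed dummy $x'$. Absorb the constant $g'(x')$ into the returned $f$.
2. For this $f$, and also for $f=\pm\hat\pi_h$, estimate $\langle\psi_{h,i}f,Q-\hat Q\rangle$ to within $\beta'$.
3. If some estimate is at least $2\beta'$, add the corresponding $\beta'\psi_{h,i}f$ to $\hat Q$ and truncate to $[0,1]$. Otherwise stop.

Each update decreases $\|Q-\hat Q\|_2^2$ by at least $\beta'^2$, so there are at most $\beta'^{-2}$ updates. At termination,
$$|\langle\psi_{h,i}\pi_h,\,Q-\hat Q\rangle|\le4\beta'/\sigma\quad\text{for all }i\text{ and all }\pi_h\in\Pi_h\cup\{\hat\pi_h\}. \tag{6}$$

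Fix $\pi\in\Pi$, and let $\Delta(x)=(Q-\hat Q)(x,\pi_h)-(Q-\hat Q)(x,\hat\pi_h)$. Then $|\Delta|\le2$. By greediness, $Q(x,\pi_h)-Q(x,\hat\pi_h)\le\Delta(x)$. Theorem 1 and (6) now give
$$\int\bar d_h^\pi\,\big(Q(\cdot,\pi_h)-Q(\cdot,\hat\pi_h)\big)\le\mathbb E_{\nu_h}[w_h^\pi\Delta]+2h\eta\le\frac{8KBR\beta'}{\sigma}+2h\eta\le3H\eta .$$
By the performance difference identity in the optimistic MDP (Kakade and Langford, 2002), the left sides sum over $h$ to $\tilde v^\pi-\tilde v^{\hat\pi}$. ∎

**Proof of Theorem 2.** Give each round failure probability $\delta/N$. If the algorithm returns $\hat\pi$, then $\mathrm{esc}(\hat\pi)\le\varepsilon/2$. Since $3H^2\eta=\varepsilon/2$, Lemma 3 and (2) give the stated guarantee. It remains to show that the algorithm returns.

Suppose it does not. Then $\mathrm{esc}(\pi^j)>\varepsilon/4$ in every round $j$. So at some level $h\ge1$, the policy $\pi^j$ visits that round's set $U_h$ with probability at least $\varepsilon/(4H)$. The same level $h$ serves for a set $I$ of at least $N/H$ rounds.

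For $j\in I$, let $U^j$ be the set marked at this level in round $j$. Let $p_j\in\mathcal P_{h-1}$ be the occupancy of $\pi^j$ when uniform actions are mixed in. Since $(1-1/H)^{H-1}\ge1/3$, we have $p_j(U^j)\ge\tau$.

For $l>j$, the distribution $p_j$ has weight at least $1/N$ in the data distribution of round $l$. Theorem 1 then gives $p_j(U^l)\le5CN/\Lambda$. Hence the disjoint sets $V_j=U^j\setminus\bigcup_{l\in I,\,l>j}U^l$ satisfy
$$p_j(V_j)\ge\tau-5CN^2/\Lambda=\tau/2 .$$

Let $p=\sum_{j\in I}p_j$. Apply Assumption 1 to the average of the state-action distributions that generate the $p_j$. Jensen's inequality, followed by two uses of Cauchy–Schwarz, gives
$$C\ge\sum_{j\in I}\int\frac{p_j^2}{p}\ge\sum_{j\in I}\frac{p_j(V_j)^2}{p(V_j)}\ge\frac{\tau^2}{4}\cdot\frac{|I|^2}{\sum_jp(V_j)}\ge\frac{\tau^2|I|}{4}\ge\frac{\tau^2N}{4H}>C .$$
This is a contradiction. All parameters in (1) and (3) are polynomially bounded, so the algorithm is efficient. ∎

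**Proof of Corollary 1.** With zero rewards, (2) gives $\tilde v^{\hat\pi}\le\varepsilon/2$. By Lemma 3, $\tilde v^\pi\le\varepsilon$ for every $\pi\in\Pi$. An escape earns at least $1/H$, so
$$\|d_h^\pi-\bar d_h^\pi\|_{L^1}\le\mathrm{esc}(\pi)\le H\varepsilon .$$
Adding the error $h\eta\le\varepsilon$ from Theorem 1 completes the proof. ∎

## Appendix E: Representation learning and auxiliary proofs

**Proof of Proposition 1.** The integral in Assumption 1 is the squared Hilbert–Schmidt norm of $v\mapsto\mathbb E[v(x,a)\mid x']$. This operator is an $L^2$ contraction. In a low-rank MDP its rank is at most $\mathsf d$, which proves the first claim.

The second claim follows from $\mathbb E_\lambda P_h^2\le(\sup P_h)\,\mathbb E_\lambda P_h$.

For the third, let $\varphi$ be the standard Gaussian density and $\bar F=\mathbb E_\lambda F_h$. By Jensen's inequality, $\mathbb E_\lambda P_h(x'\mid x,a)\ge\varphi(x')e^{\langle\bar F,x'\rangle-1/2}$. The integral is therefore at most $\mathbb E_\lambda e^{\|2F_h-\bar F\|_2^2/2+1/2}\le e^5$. If $F_h$ maps onto the unit ball, the pushforward coefficient is at least $\int\varphi(x')e^{\|x'\|_2-1/2}\,\mathrm dx'=e^{\Omega(\sqrt m)}$. ∎

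**Proof of Corollary 2.** For any input to Reg,
$$\mathbb E[Y\mid x']=\frac{\langle\mu_h^*(x'),\mathbb E[Y\phi_h^*]\rangle}{\langle\mu_h^*(x'),\mathbb E[\phi_h^*]\rangle}\in\mathcal W .$$
Take $\mathcal G=\mathcal W$. For $p,q\in\mathcal P_h$, the function $g=(p-q)/(p+q)$ belongs to $\mathcal W$. By Cauchy–Schwarz, $\mathbb E_pg-\mathbb E_qg\ge\|p-q\|_{L^1}^2/2$. So Assumption 2 holds with $\gamma=\alpha^2/2$.

HCJ prove, in their covering lemmas, that the ratio class of one $\mu$ has pseudo-dimension $O(\mathsf d)$. By uniform convergence, the two empirical problems implement Reg and Weak, with $\sigma=1$, from $\mathrm{poly}(\mathsf d,1/\xi,\log(|\Pi||\Upsilon|/\delta))$ examples. Apply Theorem 2 with $C=\mathsf d$. ∎

**Proof of Proposition 2.** Round $Y$ to a random sign with the same mean. Let $f_\pm$ be the joint density of $x'$ and the event $Y=\pm1$. Each is a scalar multiple of a member of $\mathcal P_h$. Estimate the scalar by counting and the member by the given algorithm, using $\hat f_\pm=0$ when the scalar is negligible.

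Return $\hat w=(\hat f_+-\hat f_-)/(\hat f_++\hat f_-)$. Let $w=\mathbb E[Y\mid x']$, $f=f_++f_-$ and $\hat f=\hat f_++\hat f_-$. Then
$$(\hat w-w)f=\hat w(f-\hat f)+(\hat f_+-f_+)-(\hat f_--f_-).$$
Since $|\hat w-w|\le2$, it follows that $\mathbb E(\hat w-w)^2\le4\sum_\pm\|\hat f_\pm-f_\pm\|_{L^1}$. ∎

**Proof of Corollary 3.** Let $\mathcal G$ consist of the constant $1$ and the indicators $\mathbf 1[\hat s=s]$. If the mixture weights of $p$ and $q$ differ by $\lambda$, then $\|p-q\|_{L^1}\le\|\lambda\|_1$. Some indicator separates them by at least $\|\Gamma_h\lambda\|_1/\mathsf d$. So Assumption 2 holds with $\gamma=\kappa\alpha/\mathsf d$. Apply Theorem 2 and Proposition 2. ∎

**Proof of Theorem 3.** Omit steps 1–3 of Algorithm 1, and estimate the rows of the true kernel directly.

For each $z^i$, toss a fair coin $Y\in\{0,1\}$. If $Y=1$, reset to the state of $z^i$, take its action and record $x'$. If $Y=0$, draw $x'\sim\nu_{h+1}$. Then $\mathbb E[Y\mid x']=k/(1+k)$, where $k=k(z^i,x')$.

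The map $w\mapsto\min\{B,w/(1-w)\}$ is $(1+B)^2$-Lipschitz on $[0,1]$. Call Reg with accuracy $\zeta/(2(1+B)^2)$, truncate its output to $[0,1]$ and apply this map. The result $u_i$ satisfies
$$\|u_i-\min\{k(z^i,\cdot),B\}\|_2\le\zeta .$$

Now repeat the proof of Lemma 2 with $\hat k=k$. The first of its three errors vanishes. Replacing the exact rows by the $u_i$ adds at most $\zeta R=\eta/3$. Also $\frac1n\sum_i\|u_i\|_2^2\le(\sqrt{C+1}+\zeta)^2\le5C$.

So Lemma 2 holds without Assumption 2. The remaining proofs use only Lemma 2, Assumption 1, and Weak with $\mathcal G=\{1\}$. ∎
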